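# A Sharp $\sqrt{\pi\ln m}$ Gap for Riccati Designs in Hybrid Security Games with Nonresonant Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much is lost by solving a jumps-actuated security game through the hybrid Riccati equation of Leudo and Sanfelice. The flow is linear, lossless, and free of cost. The jump map is linear, the jump cost is quadratic, and the attacker chooses an additive input and arbitrary jump times. A class of designs is rated by the smallest factor by which the jump map must be divided for one of its members to guarantee a finite cost. For rationally independent frequencies and $m$ control inputs, the largest ratio between Riccati designs and arbitrary causal controllers is $\sqrt{\pi\ln m}+o(1)$ as $m\to\infty$. The upper bound holds in every state dimension. The lower bound comes from a control allocation game in which a linear program also outperforms every static linear feedback by a factor of the same order. When resonances are admitted, the loss of Riccati designs rises to order $\sqrt n$ in dimension $n$, and that of static linear feedback rises to order $\sqrt m$. Both orders are sharp.

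## 1 Introduction

### 1.1 Background

In a zero-sum hybrid game, two opponents act on a state that can both flow and jump. Working in the framework of [2], Leudo and Sanfelice [1] certify saddle points by a pair of Hamilton–Jacobi–Bellman–Isaacs (HJBI) equations, one for flows and one for jumps.

For security games in which the inputs act only at jumps, [1, Corollary 6.3] reduces these equations to two demands on one matrix $P$. The flow must conserve $x^\top Px$, and $P$ must solve a discrete-time game Riccati equation. The resulting feedback is linear. It does not depend on the jump set, so its guarantee survives any timing of the jumps.

These conditions are only sufficient. Nonlinear feedback can succeed where linear feedback fails for uncertain linear systems [3], and quadratic Lyapunov functions can lose a factor $\sqrt n$ under switching [4]. Recent hierarchies of matrix inequalities characterize stabilizability under arbitrary switching exactly [5]. These results do not say how much a conserved quadratic form loses, or how the loss depends on the flow and on the number of actuators.

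### 1.2 Contribution and Applications

We study the security game of [1] with a linear flow and unrestricted jump times,

$$
\mathcal H_\rho:\quad
\begin{cases}
\dot x=A_Cx, & x\in\mathbb R^n,\\
x^+=G_\rho(x,u,w):=\rho^{-1}(A_Dx+B_1u+B_2w), & (x,u,w)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^p .
\end{cases}
\tag{1}
$$

Player $P_1$ chooses the control $u$. Player $P_2$ chooses the attack $w$ and the jump times. The *level* $\rho>0$ attenuates the jump map, so a smaller level makes the task of $P_1$ harder.

We compare three thresholds, defined precisely in Section 3.3. They are the least levels at which a finite cost is guaranteed by an arbitrary causal controller ($\rho^*$), by a static linear feedback ($\rho_L$), and by a Riccati design ($\rho_R$). We find that the largest possible ratios are as follows.

| Ratio | Nonresonant flows | All lossless flows |
|---|---|---|
| $\rho_R/\rho^*$ | $\sqrt{\pi\ln m}+o(1)$ | $\Theta(\sqrt n)$ |
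| $\rho_L/\rho^*$ | $\Theta(\sqrt{\ln m})$ | $\Theta(\sqrt m)$ |

Entries in $m$ allow any state dimension. The entry in $n$ allows dimension at most $n$ and any number of inputs. Our contributions are organized as follows.

- In Section 3, we show that the cost can be kept finite exactly when the square of a conserved norm satisfies an HJBI inequality.
- Theorem 4.1 gives the first column. It constructs games in which the Riccati design of [1] is beaten by $\sqrt{\pi\ln m}-o(1)$, and shows that no causal controller gains more than $\sqrt{\pi\ln m}+o(1)$.
- Theorem 5.1 gives the second column. For each fixed flow with distinct positive frequencies, Proposition 5.2 identifies the worst loss with a Sidon constant, up to a factor $\sqrt{\pi\ln m}+5$.
- Section 6 contains examples that can be checked by hand, including a single-input game in which a median feedback beats every static linear one.

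### 1.3 Notation

The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. The $\ell_1$ and $\ell_\infty$ norms are $|\cdot|_1$ and $|\cdot|_\infty$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$.

A norm is *absolute* if it depends only on the absolute values of the coordinates. It is then nondecreasing in each of them. For a matrix $X$, we write $[X]$ for the vector of Euclidean norms of its rows. Inequalities between vectors are entrywise.

The imaginary unit is $\mathrm i$, and $\kappa:=\sqrt{2/\pi}$ is the mean absolute value of a standard normal variable.

## 2 Preliminaries

### 2.1 Lossless Flows

**Definition 2.1** (Classes of flows). The flow in (1) is *lossless* if it conserves a positive definite quadratic form. It is *simple* if $n=2N$ and $A_C$ has eigenvalues $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_N$, with the $\omega_k$ positive and distinct. It is *nonresonant* if, in addition, the $\omega_k$ are linearly independent over $\mathbb Q$.

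All flows below are lossless, as [1, Corollary 6.3] requires, and we use coordinates in which $A_C$ is skew-symmetric. The closure $\mathcal G$ of $\{e^{A_Cs}:s\ge0\}$ is then a compact group of orthogonal matrices. A function is *conserved* if it is $\mathcal G$-invariant.

For a simple flow we identify $\mathbb R^n$ with $\mathbb C^N$, so that $\dot x_k=\mathrm i\omega_kx_k$. The jump map is only required to be real-linear. Averaging along the flow removes the terms $x_kx_l$, and the terms $x_k\bar x_l$ with $k\ne l$. Hence the conserved positive definite quadratic forms are

$$
V(x)=\sum_k p_k|x_k|^2,\qquad p_k>0. \tag{2}
$$

Let $\mathbb T^N$ be the group that rotates the $N$ complex coordinates independently. For a nonresonant flow, Kronecker's theorem gives $\mathcal G=\mathbb T^N$. Almost every frequency vector is nonresonant.

### 2.2 Classical Results

We use the following facts.

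**(F1)** (Grothendieck's inequality with Krivine's bound; see [6].) For a real matrix $L$ and vectors $f_k,e_l$ of Euclidean norm at most one,
$$\sum_{k,l}L_{kl}\langle f_k,e_l\rangle\le1.8\max_{\varepsilon_l=\pm1}|L\varepsilon|_1 .$$

**(F2)** (Lewis [7].) A subspace of $\mathbb R^n$ of codimension $r$ can be written as $\{\theta:\sum_k\theta_kb_k=0\}$, where $b_k\in\mathbb R^r$ and $\sum_{b_k\ne0}b_kb_k^\top/|b_k|=I_r$.

**(F3)** (John; see [8].) The unit ball of a norm $\|\cdot\|$ on $\mathbb R^n$ lies in a unique ellipsoid of least volume. Its norm $|\cdot|_0$ satisfies $|x|_0\le\|x\|\le\sqrt n\,|x|_0$.

**(F4)** (Kadec–Snobar; see [8].) An $m$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt m$.

**(F5)** (Rudin–Shapiro [9].) If $q$ is a power of two, there are signs $\varepsilon_1,\dots,\varepsilon_q$ with $|\sum_\mu\varepsilon_\mu e^{\mathrm i\mu s}|\le\sqrt{2q}$ for all $s$.

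## 3 Jumps-Actuated Security Games

### 3.1 Game Formulation

Flows are free of cost, and each jump costs

$$
L_D(x,u,w)=x^\top Qx+u^\top R_1u-w^\top R_2w,\qquad Q,R_1,R_2\succ0 .
$$

Player $P_2$ selects flow durations $s_j\ge0$ and attacks $w_j$, and may stop jumping at any time. From the initial state $\xi$, the states just before the jumps are

$$
x^{(0)}=e^{A_Cs_0}\xi,\qquad x^{(j+1)}=e^{A_Cs_{j+1}}G_\rho(x^{(j)},u_j,w_j).
$$

Given $\xi$, a *strategy* $\sigma$ of $P_1$ is any sequence of functions $u_j=\sigma_j(s_0,w_0,\dots,s_{j-1},w_{j-1},s_j)$. This covers nonlinear, discontinuous, timer-dependent, and dynamic state feedback.

**Definition 3.1** (Upper value). The upper value at level $\rho$ is

$$
\mathcal J^*_\rho(\xi):=\inf_\sigma\ \sup_{k\ge0,\ (s_j),\ (w_j)}\ \sum_{j<k}L_D(x^{(j)},u_j,w_j). \tag{3}
$$

### 3.2 Certificates

**Definition 3.2** (Certificate). A *certificate at level $\rho$* is the square $V$ of a conserved norm such that

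$$
\forall x\ \ \exists u\ \ \forall w:\qquad L_D(x,u,w)+V(G_\rho(x,u,w))\le V(x). \tag{4}
$$

Conservation is the flow equation of [1, Theorem 4.1], and (4) is the inequality version of its jump equation. A certificate at one level is a certificate at all higher levels.

Two normalizations will be convenient. Replacing $B_i$ by $B_iR_i^{-1/2}$ makes $R_1$ and $R_2$ identity matrices. Dividing $(A_D,B_1,B_2)$ by a constant divides all levels by that constant. With these normalizations, a certificate $\|\cdot\|^2$ at level one satisfies

$$
\forall x\ \exists u:\ \ \|A_Dx+B_1u\|^2+|u|^2+x^\top Qx\le\|x\|^2,
\qquad\quad
\forall w:\ \ \|B_2w\|\le|w|. \tag{5}
$$

The first statement is (4) at $w=0$. It forces $u=0$ when $x=0$, and (4) then gives the second.

**Proposition 3.3** (Certificates are necessary and sufficient). *The function $\mathcal J^*_\rho$ is finite on $\mathbb R^n$ if and only if there is a certificate at level $\rho$.*

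**Proof.** Given a certificate, let $P_1$ choose $u$ as in (4). The sum in (3) telescopes and is at most $V(\xi)$.

Conversely, suppose that $V:=\mathcal J^*_\rho$ is finite. For fixed choices of $P_2$, the states and controls are affine in $(\xi,\sigma)$. The sum in (3) is therefore convex in $(\xi,\sigma)$, and so $V$ is convex. Scaling states, controls, and attacks gives $V(\lambda\xi)=\lambda^2V(\xi)$ for $\lambda\ne0$. One immediate jump with $w_0=0$ gives $V(\xi)\ge\xi^\top Q\xi$. Thus $\sqrt V$ is a norm.

Restricting $P_2$ to $s_0\ge s$ shows that $V(e^{A_Cs}\xi)\le V(\xi)$. By continuity, $V(g\xi)\le V(\xi)$ for all $g\in\mathcal G$. Equality holds because $\mathcal G$ is a group.

Finally, take a strategy that guarantees $V(x)+\epsilon$ from $x$, and let $u_\epsilon$ be its first control when $s_0=0$. Considering its continuation after the attack $w$ gives
$$L_D(x,u_\epsilon,w)+V(G_\rho(x,u_\epsilon,w))\le V(x)+\epsilon\qquad\text{for all }w.$$
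The case $w=0$ bounds $u_\epsilon$. Any limit point as $\epsilon\to0$ satisfies (4). ∎

**Lemma 3.4** (Quadratic certificates). *Let $R_1=I$ and $R_2=I$. Let $V(x)=x^\top Px$ be conserved and positive definite, and put $Y=\rho^2P^{-1}$. If*

$$
Y\succ B_2B_2^\top,\qquad Q+A_D^\top\big(Y+B_1B_1^\top-B_2B_2^\top\big)^{-1}A_D\preceq\rho^2Y^{-1}, \tag{6}
$$

*then $V$ is a certificate at level $\rho$, and $u$ in (4) can be taken linear in $x$. Conversely, (6) holds if $V$ is a certificate at some level $\rho'<\rho$.*

**Proof.** Suppose that $M:=Y-B_2B_2^\top\succ0$. Completing squares gives

$$
\max_w\big\{(a+B_2w)^\top Y^{-1}(a+B_2w)-|w|^2\big\}=a^\top M^{-1}a,
$$
$$
\min_u\big\{(a+B_1u)^\top M^{-1}(a+B_1u)+|u|^2\big\}=a^\top(M+B_1B_1^\top)^{-1}a,
$$

with a minimizer that is linear in $a$. So (4) is equivalent to the second condition in (6).

If $V$ is a certificate at level $\rho'<\rho$, then (4) at $x=0$ gives $B_2^\top Y^{-1}B_2\preceq(\rho'/\rho)^2I$. Hence $M\succ0$, and the equivalence applies. ∎

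The next lemma supplies the nonquadratic certificates in our examples. Its proof is in the Appendix.

**Lemma 3.5** (Smooth certificates). *Suppose that a conserved norm satisfies $\min_u\|A_Dx+B_1u\|\le\|x\|$ for all $x$. Fix $\rho>1$ and any $B_2,Q,R_1$. If the least eigenvalue of $R_2$ is large enough, there is a continuously differentiable certificate at level $\rho$ for which the left side of (4) has a saddle point in $(u,w)$ at every $x$. If $B_2=0$, this holds for every $R_2\succ0$.*

### 3.3 Problem Statement

**Definition 3.6** (Thresholds). Each of the following is an infimum over $\rho>0$:

- $\rho^*$, over the levels at which $\mathcal J^*_\rho$ is finite on $\mathbb R^n$;
- $\rho_L$, over the levels at which some feedback $u=Kx$ makes the supremum in (3) finite for every $\xi$;
- $\rho_R$, over the levels at which a quadratic certificate exists.

Lemma 3.4 gives $\rho^*\le\rho_L\le\rho_R$.

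The number $\rho_R$ is the threshold of [1, Corollary 6.3] when the designer is allowed to enlarge the state weight. Indeed, for $\rho>\rho_R$, replacing $Q$ by a suitable $\tilde Q\succeq Q$ turns (6) into the Riccati equation of that corollary, with its sign conditions satisfied strictly. Conversely, the hypotheses of the corollary with any $\tilde Q\succeq Q$ imply (4). Keeping $Q$ fixed can only make the corollary harder to apply.

*Problem ($\diamond$):* Find the least constant $\Gamma(m)$ such that $\rho_R\le\Gamma(m)\rho^*$ for every game with a nonresonant flow and $m\ge1$ control inputs.

## 4 The Gap for Nonresonant Flows

Define

$$
\gamma_m:=\sqrt{\pi\left(\ln m+\tfrac{11}2\right)}+(2\ln m+9)^{-1/4}\ \le\ \sqrt{\pi\ln m}+5 .
$$

**Theorem 4.1** (Asymptotic solution of Problem ($\diamond$)). *As $m\to\infty$,*
$$\Gamma(m)=\sqrt{\pi\ln m}+o(1).$$
*More precisely, the following hold.*

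1. *Every game with a nonresonant flow and $m\ge1$ control inputs satisfies $\rho_R\le\gamma_m\rho^*$.*

2. *Let $m$ be large and $0\le T_1<T_2$. There is a game with a nonresonant flow, $m$ control inputs, $n=O(m\ln^{12}m)$, and $B_2=0$, such that*
$$
\rho^*\le1,\qquad \rho_R\ge\beta,\qquad \rho_L\ge\beta/2,
\qquad\text{where}\quad
\beta\ge\sqrt{\pi\ln m}-O\!\left(\frac{\ln\ln m}{\sqrt{\ln m}}\right).
$$
*For $\rho<\beta/2$, player $P_2$ destabilizes every feedback $u=Kx$ using flow durations from one finite subset of $[T_1,T_2]$.*

### 4.1 Proof of Theorem 4.1, Item 1

We first pass from an inequality for vectors to one for matrices. The control enters through a term of rank at most $m$, and only this rank affects the constant.

**Proposition 4.2** (Matrix extension with a term of rank $m$). *Let $\|\cdot\|$ be an absolute norm on $\mathbb R^n$. Let $S,H\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times n}$ satisfy*

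$$
\|S\xi+H\zeta\|^2\le\|\xi\|^2+|B\xi|^2+|\zeta|^2\qquad\forall\xi,\zeta\in\mathbb R^n. \tag{7}
$$

*Put $t=\sqrt{2\ln m+9}$ and $\delta=0.14\,t^{-3/2}$. Then, for every $d$ and all $X,Z\in\mathbb R^{n\times d}$ with $\|[X]\|\le1$,*

$$
\|[SX+HZ]\|\le\frac{\sqrt{(t+\delta)^2+|BX|^2+|Z|^2}}{\kappa-2\delta}. \tag{8}
$$

**Proof.** Since $t\ge3$, we have $\delta<0.027$ and $\kappa-2\delta>0$. Define
$$M:=\sup\{\|[SX]\|:\ BX=0,\ \|[X]\|\le1\},$$
where $X$ may have any number of columns. This number is finite because $[SX]_k\le\sum_l|S_{kl}|[X]_l$.

Fix $X$ and $Z$ as in the statement, and let $R$ be the numerator in (8). Write $X=\Delta F$, where $\Delta=\operatorname{diag}[X]$ and $F$ has rows of unit length. Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Each coordinate of $Fg$ is then standard normal.

*Truncation.* Write $Fg=a+h$, where $a$ is obtained by clipping the coordinates to $[-t,t]$. With $\varphi$ the standard normal density,

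$$
\mathbb E h_k^2=2\int_0^\infty s^2\varphi(t+s)\,ds\le2\varphi(t)\int_0^\infty s^2e^{-ts}\,ds
=\frac{4e^{-9/2}}{\sqrt{2\pi}\,m\,t^3}\le\frac{\delta^2}m .
$$

*Correction.* Apply (F2) to $\ker(B\Delta)$, which has codimension $r\le m$. Taking traces gives $\sum_k|b_k|=r$. Define a linear map $\Pi$ on $\mathbb R^n$ by

$$
(\Pi\theta)_k=\Big\langle\frac{b_k}{|b_k|},\ \sum_l\theta_lb_l\Big\rangle,
$$

with $(\Pi\theta)_k=0$ if $b_k=0$. Then $\sum_k(\Pi\theta)_kb_k=\sum_l\theta_lb_l$, so $\theta-\Pi\theta\in\ker(B\Delta)$.

For a unit vector $e$, we have $\sum_{b_l\ne0}\langle b_l,e\rangle^2/|b_l|=1$. The Cauchy–Schwarz inequality therefore gives
$$|\Pi\theta|_\infty^2\le\Big|\sum_l\theta_lb_l\Big|^2\le\sum_l|b_l|\,\theta_l^2 .$$
Consequently, $\mathbb E|\Pi h|_\infty^2\le\delta^2$.

Now split $Xg=\xi_1+\xi_2$, where
$$\xi_1=\Delta(a+\Pi h),\qquad \xi_2=\Delta(h-\Pi h).$$
We have $B\xi_2=0$, hence $B\xi_1=BXg$. Since the norm is absolute, $\|\xi_1\|\le t+|\Pi h|_\infty$. Thus (7) yields

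$$
\mathbb E\|S\xi_1+HZg\|\le R. \tag{9}
$$

Choose a matrix $X_2$ with $X_2X_2^\top=\mathbb E\,\xi_2\xi_2^\top$. Then $BX_2=0$ and $[X_2]\le2\delta[X]$, so $\|[SX_2]\|\le2\delta M$.

*Absorption.* For each coordinate $k$,

$$
\kappa\,[SX+HZ]_k=\mathbb E\,|(SXg+HZg)_k|\le\mathbb E\,|(S\xi_1+HZg)_k|+[SX_2]_k .
$$

Taking norms, and using Jensen's inequality and (9), we obtain

$$
\kappa\,\|[SX+HZ]\|\le R+2\delta M. \tag{10}
$$

Apply (10) with $Z=0$ and $BX=0$, and take the supremum over such $X$. This gives $M\le(t+\delta)/(\kappa-2\delta)$. In the general case $R\ge t+\delta$, so substituting the bound on $M$ into (10) proves (8). ∎

**Proposition 4.3** (From invariant norms to quadratic certificates). *If the flow is simple and there is a $\mathbb T^N$-invariant certificate at level $\rho_0$, then $\rho_R\le\gamma_m\rho_0$.*

**Proof.** Normalize so that $\rho_0=1$, $R_1=I$, and $R_2=I$. Let $\|\cdot\|^2$ be the certificate, and put $H=Q^{1/2}$. Both $\|\cdot\|$ and $\|\cdot\|_*$ depend only on the moduli of the $N$ complex coordinates. In particular, they are absolute norms on $\mathbb R^n$.

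For $x$ and $u$ as in (5),
$$
\begin{aligned}
\langle A_D^\top\xi+H\zeta,x\rangle
&=\langle\xi,A_Dx+B_1u\rangle-\langle B_1^\top\xi,u\rangle+\langle\zeta,Hx\rangle\\
&\le\big(\|\xi\|_*^2+|B_1^\top\xi|^2+|\zeta|^2\big)^{1/2}\|x\| .
\end{aligned}
$$
So (7) holds for the norm $\|\cdot\|_*$, with $S=A_D^\top$ and $B=B_1^\top$.

By (5), we also have $|B_2^\top\xi|\le\|\xi\|_*$. For a matrix $X$, write $X=\Delta F$ as before. Then $|B_2^\top\Delta\varepsilon|\le\|[X]\|_*$ for every sign vector $\varepsilon$. Applying (F1) to the matrix $\Delta B_2B_2^\top\Delta$ and the rows of $F$ gives

$$
|B_2^\top X|^2\le1.8\,\|[X]\|_*^2 . \tag{11}
$$

Fix $\rho>\gamma_m$. We claim that some $Y=\operatorname{diag}(y_1I_2,\dots,y_NI_2)$, with $y\in\mathbb R^N$, satisfies

$$
\mathcal L_1(Y):=\begin{bmatrix}Y+B_1B_1^\top-B_2B_2^\top&0\\0&I\end{bmatrix}
-\rho^{-2}\begin{bmatrix}A_D\\H\end{bmatrix}Y\begin{bmatrix}A_D\\H\end{bmatrix}^{\!\top}\succ0,
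$$
$$
\mathcal L_2(Y):=Y-B_2B_2^\top\succ0 .
$$

Schur complements turn these inequalities into (6), and $x^\top Y^{-1}x$ is conserved. So the claim proves the proposition.

Suppose that no such $Y$ exists. We separate the affine set of pairs $(\mathcal L_1(Y),\mathcal L_2(Y))$ from the open cone of positive definite pairs. This gives matrices $W_1,W_2\succeq0$, not both zero, with
$$\operatorname{tr}W_1\mathcal L_1(Y)+\operatorname{tr}W_2\mathcal L_2(Y)\le0\qquad\forall y\in\mathbb R^N.$$
Factor
$$W_1=\begin{bmatrix}X\\Z\end{bmatrix}\begin{bmatrix}X\\Z\end{bmatrix}^{\!\top},\qquad W_2=X'X'^\top,$$
and let $\hat X=(X\ \ X')$. The coefficient of each $y_k$ must vanish, and the constant term must be nonpositive. That is:

- (i) for each $k$, the $k$-th pair of rows of $A_D^\top X+HZ$ has $\rho$ times the Frobenius norm of the $k$-th pair of rows of $\hat X$;
- (ii) $|B_1^\top X|^2+|Z|^2\le|B_2^\top\hat X|^2$.

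If $\hat X=0$, then (ii) gives $Z=0$, which is excluded. We may therefore scale so that $\|[\hat X]\|_*=1$. Then $\|[X]\|_*\le1$, and (i) gives $\|[A_D^\top X+HZ]\|_*=\rho$. By (ii), (11), and Proposition 4.2,

$$
\rho\le\frac{R}{\kappa-2\delta},\qquad R:=\sqrt{(t+\delta)^2+2}\le\sqrt{t^2+2}+\delta\le1.12\,t .
$$

Using $t\ge3$, we find

$$
\frac R{\kappa-2\delta}=\frac R\kappa+\frac{2\delta R}{\kappa(\kappa-2\delta)}
\le\frac{\sqrt{t^2+2}}\kappa+(0.02+0.53)\,t^{-1/2}\le\gamma_m .
$$

This contradicts $\rho>\gamma_m$. ∎

For a nonresonant flow, Proposition 3.3 provides a $\mathbb T^N$-invariant certificate at every level above $\rho^*$. Item 1 follows from Proposition 4.3.

### 4.2 Proof of Theorem 4.1, Item 2

The construction starts from a sum of segments of large total length that fits inside a polytope with few vertices. The proof of the following lemma is in the Appendix.

**Lemma 4.4** (Segments inside a polytope). *For all large $m$ there are $d$, $J=O(\ln^{12}m)$, vectors $f_1,\dots,f_m\in\mathbb R^d$ with $|f_k|\le1$, and nonzero $v_1,\dots,v_J\in\mathbb R^d$ such that*

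$$
\sum_l\theta_lv_l\in\operatorname{conv}\{\pm f_1,\dots,\pm f_m\}\qquad\text{whenever }|\theta|_\infty\le1, \tag{12}
$$

*and*
$$\beta:=\sum_l|v_l|\ge\sqrt{\pi\ln m}-O\big(\ln\ln m/\sqrt{\ln m}\big).$$

Let $\Phi=(f_1\ \cdots\ f_m)$ and $e_l=v_l/|v_l|$. The state is an array $x\in\mathbb C^{m\times J}$ of $N=mJ$ oscillators with rationally independent frequencies. For such $x$, and for $y\in\mathbb R^m$, define

$$
\theta_l(x)=\operatorname{Re}\sum_kx_{kl},\qquad \iota(y)_{kl}=y_k .
$$

With $\Phi^\dagger$ the pseudoinverse, set $B_2=0$ and

$$
A_Dx+B_1u=\iota\Big(\Phi^\dagger\sum_l\theta_l(x)v_l+(I-\Phi^\dagger\Phi)u\Big).
$$

The weights $Q,R_1,R_2$ are arbitrary. By (12), each $v_l$ is in the range of $\Phi$. Thus a jump has the form

$$
x^+=\rho^{-1}\iota(y),\qquad\text{where $P_1$ picks any $y\in\mathbb R^m$ with}\quad \sum_ky_kf_k=\sum_l\theta_l(x)v_l . \tag{13}
$$

In words, the state dictates a net vector, and $P_1$ allocates it among $m$ redundant actuators. We now bound the three thresholds in turn.

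**a) Nonlinear feedback.** The norm $\|x\|=\sum_k\max_l|x_{kl}|$ is conserved. It satisfies $|\theta(x)|_\infty\le\|x\|$ and $\|\iota(y)\|=|y|_1$. By (12), an allocation of least $\ell_1$ norm has $|y|_1\le\|x\|$. Lemma 3.5 gives $\rho^*\le1$.

**b) Quadratic certificates.** By (2), a quadratic certificate at level $\rho$ has the form $V(x)=\sum p_{kl}|x_{kl}|^2$. Put
$$\alpha_k=\sum_lp_{kl},\qquad c=\sum_k\alpha_k^{-1}.$$
For $r=1,\dots,d$, consider the real state with entries $x^r_{kl}=(e_l)_r/(c\alpha_k)$. Then

$$
\theta_l(x^r)=(e_l)_r,\qquad \sum_rV(x^r)=\sum_{k,l}\frac{p_{kl}}{c^2\alpha_k^2}=\frac1c .
$$

By (4) with $w=0$, there are allocations $y^r$ at these states with $\sum_k\alpha_k(y^r_k)^2\le\rho^2V(x^r)$. Take the $r$-th coordinate of the constraint in (13) at $x^r$, and sum over $r$. This gives

$$
\beta=\sum_l\langle e_l,v_l\rangle=\sum_{k,r}y^r_k(f_k)_r
\le\Big(\sum_k\frac{|f_k|^2}{\alpha_k}\Big)^{1/2}\Big(\sum_{k,r}\alpha_k(y_k^r)^2\Big)^{1/2}\le\sqrt c\cdot\frac{\rho}{\sqrt c}.
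$$

Hence $\rho_R\ge\beta$.

**c) Linear feedback.** Under $u=Kx$, the allocation is a real-linear function $Lx$ of the state. Suppose that the state is $\iota(y)$ with $|y|_1=1$.

For $\varepsilon\in\mathbb R^J$, define $x(\varepsilon)_{kl}=|y_k|\varepsilon_l$, and let $L'$ be the matrix of the linear map $\varepsilon\mapsto Lx(\varepsilon)$. Since $\theta(x(\varepsilon))=\varepsilon$, we have $\Phi L'=(v_1\ \cdots\ v_J)$. By (F1),

$$
\beta=\sum_{k,l}L'_{kl}\langle f_k,e_l\rangle\le1.8\max_{\varepsilon_l=\pm1}|Lx(\varepsilon)|_1 .
$$

For a sign vector $\varepsilon$, the state $x(\varepsilon)$ is in the $\mathbb T^N$-orbit of $\iota(y)$. By homogeneity,

$$
\max_{g\in\mathbb T^N}|Lg\,\iota(y)|_1\ge\frac\beta{1.8}\,|y|_1\qquad\forall y\in\mathbb R^m. \tag{14}
$$

It remains to restrict the flow durations. Choose a finite set $\mathcal T$ of times such that $\{e^{A_Cs}:s\in\mathcal T\}$ is $0.1$-dense in $\mathbb T^N\subset\mathbb C^N$ for the maximum norm. Multiplying all frequencies by a large constant places $\mathcal T$ in $[0,T_2-T_1]$. A shift by $T_1$ preserves the density and places $\mathcal T$ in $[T_1,T_2]$.

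The function $g\mapsto|Lg\,\iota(y)|_1$ is a seminorm on the real space $\mathbb C^N$. Its maximum over the unit polydisc is attained on $\mathbb T^N$. So its maximum over the $0.1$-dense set is at least $0.9$ times the left side of (14).

Thus $P_2$ can multiply $|y|_1$ by at least $\beta/(2\rho)$ at every jump, using durations in $\mathcal T$. For $\rho<\beta/2$, the state and the cost diverge from every $\iota(y)\ne0$.

This proves item 2. Together, the two items give $\beta\le\Gamma(m)\le\gamma_m$, which is the asymptotic formula. ∎

**Remark 4.5** (Connection with the HJBI equations). Steps b) and c) use $w=0$, so they hold for every $B_2$ and $R_2$. Fix $\rho>1$ and any $B_2$, and take $R_2$ and $V$ from Lemma 3.5. Add to the stage cost the nonnegative difference between $V(x)$ and the saddle value of the left side of (4). Then $V$ solves both HJBI equations of [1, Theorem 4.1] with equality. The loss therefore comes from the quadratic choice of $V$, and those equations can realize the improvement in item 2.

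**Remark 4.6** (Timer-dependent quadratic forms). In [1, Proposition 6.1], the matrix $P(\tau)$ depends on a timer. When no input acts during flows, the resulting feedback is linear, with a gain determined by $P(0)$. Step c) therefore applies to these designs as well.

## 5 The Gap for Resonant Flows

Resonances restrict the phases that the attacker can reach, but the class (2) is the same for all simple flows. This mismatch makes the gaps much larger.

**Theorem 5.1** (Arbitrary lossless flows).

1. *Every game with a lossless flow satisfies*
$$\rho_R\le\sqrt n\,\rho^*,\qquad \rho_L\le\sqrt2\,(1+\sqrt m)\,\rho^*.$$
2. *If $n\ge2$ is a power of two, some game in dimension $n$ with a simple flow has $\rho^*\le\rho_L\le1$ and $\rho_R\ge\sqrt n/2$.*
3. *If $m\ge16$, some game with $m$ control inputs and a simple flow has $\rho^*\le1$ and $\rho_L\ge\sqrt m/20$.*

Before the proof, we treat one fixed simple flow. Define the conserved norm and the (real) *Sidon constant*

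$$
\|c\|_\omega:=\sup_{s\ge0}\Big|\operatorname{Re}\sum_kc_ke^{\mathrm i\omega_ks}\Big|,
\qquad
\operatorname{Sid}(\omega):=\max_{\|c\|_\omega=1}\sum_k|c_k| .
$$

The Sidon constant equals one for nonresonant flows.

**Proposition 5.2** (The gap for a given flow). *Fix a simple flow with frequencies $\omega$. Every game with this flow and $m$ control inputs satisfies $\rho_R\le\operatorname{Sid}(\omega)\gamma_m\rho^*$. Some game with this flow has $\rho_L\le1$ and $\rho_R\ge\operatorname{Sid}(\omega)$.*

**Proof.** Let $\|\cdot\|^2$ be a certificate at level $\rho$, and put $\|x\|'=\max_{g\in\mathbb T^N}\|gx\|$. For $\|\xi\|_*\le1$ and $g\in\mathbb T^N$,

$$
\langle\xi,gx\rangle\le\sum_k|\bar\xi_kx_k|\le\operatorname{Sid}(\omega)\sup_{s\ge0}|\langle\xi,e^{A_Cs}x\rangle|\le\operatorname{Sid}(\omega)\|x\| .
$$

Hence $\|x\|\le\|x\|'\le\operatorname{Sid}(\omega)\|x\|$. The square of $\|\cdot\|'$ is thus a $\mathbb T^N$-invariant certificate at level $\operatorname{Sid}(\omega)\rho$. Propositions 3.3 and 4.3 give the first claim.

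For the second, let $c$ attain the maximum that defines $\operatorname{Sid}(\omega)$. Take $B_1=0$, $B_2=0$, and $A_Dx=c\operatorname{Re}\sum_kx_k$. Then $\|A_Dx\|_\omega\le\|x\|_\omega$. Since $u=0$ is optimal, Lemma 3.5 gives $\rho_L=\rho^*\le1$.

For $V$ as in (2) and the state $x_k=1/p_k$, the Cauchy–Schwarz inequality gives

$$
\frac{V(A_Dx)}{V(x)}=\Big(\sum_kp_k|c_k|^2\Big)\Big(\sum_kp_k^{-1}\Big)\ge\operatorname{Sid}(\omega)^2 .
$$

So $\rho_R\ge\operatorname{Sid}(\omega)$. ∎

**Proof of Theorem 5.1.**

*Item 1.* By Proposition 3.3 and the normalizations, it suffices to start from a certificate $\|\cdot\|^2$ at level one, with $R_1=I$ and $R_2=I$.

The norm $|\cdot|_0$ from (F3) is conserved, because its ellipsoid is unique. The quadratic form $V=n|\cdot|_0^2$ satisfies $V(G_{\sqrt n})\le\|G_1\|^2$ and $\|x\|^2\le V(x)$. It is therefore a certificate at level $\sqrt n$.

For the second bound, give $\mathbb R^n\times\mathbb R^m$ the norm $(\|x\|^2+|u|^2)^{1/2}$. By (F4), there is a projection $\Pi$ onto $\{(B_1u,u):u\in\mathbb R^m\}$ such that $I-\Pi$ has norm at most $\lambda:=1+\sqrt m$. Define $K$ by
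$$(I-\Pi)(A_Dx,0)=(A_Dx+B_1Kx,\ Kx).$$
The left side equals $(I-\Pi)(A_Dx+B_1u,u)$ for every $u$. Hence (5) gives

$$
\|(A_D+B_1K)x\|^2+|Kx|^2\le\lambda^2\big(\|x\|^2-x^\top Qx\big).
$$

With $V=\lambda^2\|\cdot\|^2$, the second part of (5) gives
$$V(G_{\sqrt2\lambda}(x,Kx,w))\le\|(A_D+B_1K)x\|^2+|w|^2.$$
Combining the two inequalities shows that $u=Kx$ satisfies (4) at level $\sqrt2\lambda$.

*Item 2.* Take $\omega_k=k$ for $k\le N=n/2$. By (F5), $\operatorname{Sid}(\omega)\ge N/\sqrt{2N}=\sqrt n/2$. Apply Proposition 5.2.

*Item 3.* Choose a power of two $q$ with $m/16<q\le m/8$. Take the signs in (F5), reversing all of them if necessary, so that $\mathcal F=\{\mu:\varepsilon_\mu=1\}$ has at least $q/2$ elements. Put $M=4q$ and $\tau_k=2\pi k/M$. Define the surjection

$$
\Phi:\mathbb C^M\to\mathbb C^{\mathcal F},\qquad(\Phi y)_\mu=\sum_{k=1}^My_ke^{\mathrm i\mu\tau_k}.
$$

The state is $x\in\mathbb C^{M\times\mathcal F}$. The entry $x_{k\mu}$ has frequency $\nu_k+\mu$, where $1,\nu_1,\dots,\nu_M$ are positive and rationally independent. This flow is simple. Its group $\mathcal G$ consists of all maps $x_{k\mu}\mapsto e^{\mathrm i(\alpha_k+\mu s)}x_{k\mu}$ with real $\alpha_k$ and $s$.

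As in (13), let $x^+=\rho^{-1}\iota(y)$, where $\iota(y)_{k\mu}=y_k$ and $P_1$ picks any $y\in\mathbb C^M$ with
$$(\Phi y)_\mu=\tfrac35\sum_kx_{k\mu}\qquad\forall\mu\in\mathcal F .$$
This requires at most $2M\le m$ real inputs.

On $\mathbb C^{\mathcal F}$, define the norm

$$
\|z\|_{\mathcal F}=\max\Big\{\Big|\sum_\mu c_\mu z_\mu\Big|:\ \max_s\Big|\sum_\mu c_\mu e^{\mathrm i\mu s}\Big|\le1\Big\}.
$$

Let $\|x\|$ be the sum of these norms over the rows of $x$. It is conserved, and $\|\iota(y)\|=|y|_1$.

By duality, $\min\{|y|_1:\Phi y=z\}$ is given by the formula for $\|z\|_{\mathcal F}$ with $s$ restricted to the nodes $\tau_k$. The trigonometric polynomial $e^{-\mathrm iqs/2}\sum c_\mu e^{\mathrm i\mu s}$ has degree at most $q/2$, and every $s$ is within $\pi/M$ of a node. By Bernstein's inequality, its maximum modulus on the nodes is at least $1-\pi/8>3/5$ times its overall maximum modulus.

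Therefore $\min\{|y|_1:\Phi y=z\}\le\frac53\|z\|_{\mathcal F}$, and $P_1$ can achieve $|y|_1\le\|x\|$. Lemma 3.5 gives $\rho^*\le1$.

Now fix a linear feedback and a state $\iota(y)$ with $|y|_1=1$. For $z\in\mathbb C^{\mathcal F}$, let $L'z$ be the allocation chosen at the state with entries $|y_k|z_\mu$. The map $L'$ is real-linear, and $\Phi L'=\frac35I$. The matrix

$$
U_{kl}=\frac1M\sum_{\mu=1}^q\varepsilon_\mu e^{\mathrm i\mu(\tau_l-\tau_k)}
$$

satisfies $\Phi U=\Phi$ and $|U_{kl}|\le\sqrt{2q}/M$. Let $b$ range over the standard basis vectors of $\mathbb C^M$ and their multiples by $\mathrm i$. Taking traces over the reals,

$$
\tfrac35q\le\operatorname{tr}(\Phi UL')=\operatorname{tr}(UL'\Phi)\le2M\cdot\frac{\sqrt{2q}}M\max_b|L'\Phi b|_1 .
$$

So some $b$ has $|L'\Phi b|_1\ge\frac35\sqrt{q/8}>\sqrt m/20$. The state with entries $|y_k|(\Phi b)_\mu$ is in the $\mathcal G$-orbit of $\iota(y)$, and the flow approaches it arbitrarily closely. Thus $P_2$ can multiply $|y|_1$ by at least $\sqrt m/(20\rho)$ at every jump. This proves $\rho_L\ge\sqrt m/20$. ∎

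## 6 Applications

**Example 6.1** (Median feedback with one input). Consider nine nonresonant oscillators $x_{kl}$, with $k,l\in\{1,2,3\}$, a scalar control $u$, and the jump map

$$
x^+_{kl}=\rho^{-1}y_k,\qquad y_k=\tfrac12\theta_k(x)+u,
$$

where $\theta$ is as in Section 4.2. This is (13) for three unit vectors $f_k\in\mathbb R^2$ that sum to zero, with $v_l=f_l/2$. Step b) gives $\rho_R\ge3/2$.

The feedback $u=-\frac12\operatorname{median}(\theta_1,\theta_2,\theta_3)$ gives
$$|y|_1=\tfrac12\big(\max_l\theta_l-\min_l\theta_l\big)\le|\theta|_\infty .$$
As in step a), $\rho^*\le1$.

For a linear feedback, the matrix in step c) has the form $L'=\frac12I+\mathbf 1b^\top$, with $\mathbf 1=(1,1,1)$. The quantity $\max_{\varepsilon_l=\pm1}|L'\varepsilon|_1$ is convex and permutation invariant in $b$, so it is minimized at some $b=b_0\mathbf 1$. The sign vectors $(1,1,1)$ and $(1,1,-1)$ show that it is at least
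$$\max\{|\tfrac32+9b_0|,\ \tfrac32+b_0\}\ge\tfrac65 .$$
Thus $\rho_L\ge6/5$.

For $1<\rho<6/5$, the median feedback therefore guarantees a finite cost, while a timing attack destabilizes every static linear feedback.

**Example 6.2** (Harmonic and lacunary frequencies). The frequencies $1,\dots,N$ of a vibrating string produce a loss of order $\sqrt n$, by the proof of Theorem 5.1.

The frequencies $3,9,\dots,3^N$ are also rationally dependent. However, the Riesz product $\prod_k(1+\cos(3^ks+\arg c_k))$ is nonnegative and has mean one, and its mean against $\operatorname{Re}\sum c_ke^{\mathrm i3^ks}$ is $\frac12\sum|c_k|$. This classical argument gives $\operatorname{Sid}(\omega)\le2$. By Proposition 5.2, Riccati designs for this flow lose at most $2\gamma_m$, whatever $N$ is.

## 7 Further Connections with the Literature

Proposition 3.3 follows the usual construction of convex Lyapunov functions from optimal costs. Related converse results for switched systems are in [5, 10]. The bound $\sqrt n$ in Theorem 5.1 is the ellipsoid argument of [4].

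For nonresonant flows, the timing attack is a memoryless, time-varying, block-diagonal perturbation, and (2) is a diagonal scaling. Such scalings are exact against time-varying perturbations with memory [11]. Theorem 4.1 measures their loss against the weaker, memoryless attacker when the controller may be nonlinear.

Without control inputs, a dimension-free bound is essentially known in another language. It combines Krivine's lattice form of Grothendieck's inequality (see [6]) with factorization through a weighted Euclidean space, as in [12] and [13, Theorem 2.3.1]. The separation argument in Proposition 4.3 is a matrix version of that factorization. Adding (F4) to these tools gives a bound of order $\sqrt m$ for $m$ inputs. Theorem 4.1 replaces it by the exact asymptotics.

Proposition 4.2 is related to the theorem of Kislyakov and Pisier that quotients of $L_1$ by reflexive subspaces satisfy Grothendieck's theorem [14]. Its truncation and absorption steps come from a standard proof of Grothendieck's inequality [15, Chapter 1]. Factors of order $\sqrt{\ln m}$ are familiar for $m$-dimensional subspaces of $L_1$. Our use of Lewis's position is what retains the sharp constant.

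Lemma 4.4 uses Gaussian net arguments in the manner of [16]. The trace estimate in Theorem 5.1 is the usual way to bound projection norms from below.

## 8 Conclusion and Future Work

For security games with a lossless, cost-free linear flow and adversarial jump times, we have measured how far the hybrid Riccati design of [1] can be improved. With nonresonant frequencies, the largest improvement is $\sqrt{\pi\ln m}+o(1)$, and an $\ell_1$ allocation rule attains it asymptotically. With resonances, the largest improvement is of order $\sqrt n$.

The upper bounds use the attacker's freedom to choose any flow duration, and they concern the upper value of the game. Their counterparts for prescribed jump windows, state-triggered jumps, and nonlinear flows remain open. We have also not determined the leading constants in the three entries of the table that are given only by their order.

## References

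[1] S. J. Leudo and R. G. Sanfelice. Two-player zero-sum hybrid games. arXiv:2407.10107, 2024.

[2] R. Goebel, R. G. Sanfelice, and A. R. Teel. *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[3] F. Blanchini and A. Megretski. Robust state feedback control of LTV systems: nonlinear is better than linear. *IEEE Trans. Automat. Control*, 44, 1999.

[4] V. D. Blondel, Yu. Nesterov, and J. Theys. On the accuracy of the ellipsoid norm approximation of the joint spectral radius. *Linear Algebra Appl.*, 394, 2005.

[5] T. Alves Lima, M. Della Rossa, and A. Girard. Feedback stabilization of switched systems under arbitrary switching: a convex characterization. arXiv:2506.03759, 2025.

[6] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49, 2012.

[7] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63, 1978.

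[8] N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.

[9] W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.*, 10, 1959.

[10] T. Alves Lima, M. Della Rossa, and A. Girard. Feedback stabilization of switched systems: memory is not needed. arXiv:2605.19709, 2026.

[11] J. S. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Trans. Automat. Control*, 39, 1994.

[12] W. B. Johnson and L. Jones. Every $L_p$ operator is an $L_2$ operator. *Proc. Amer. Math. Soc.*, 72, 1978.

[13] N. J. Kalton, E. Lorist, and L. Weis. Euclidean structures and operator theory in Banach spaces. arXiv:1912.09347.

[14] G. Pisier. Une nouvelle classe d'espaces de Banach vérifiant le théorème de Grothendieck. *Ann. Inst. Fourier*, 28, 1978.

[15] J. Diestel, H. Jarchow, and A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.

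[16] T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 139, 1977.

## Appendix

**Proof of Lemma 3.5.** Put $\lambda=\rho^{2/3}>1$, and consider the Moreau envelope
$$V_0(x)=\min_z\big\{\|z\|^2+c\,|x-z|^2\big\}.$$
It is the square of a conserved norm and has a Lipschitz gradient. For large $c$, it satisfies $\|x\|^2/\lambda\le V_0(x)\le\|x\|^2$.

Given $x$, choose $u\perp\ker B_1$ with $\|A_Dx+B_1u\|\le\|x\|$. There are constants $c_1$ and $c_2$, independent of $x$ and $w$, such that $|u|\le c_1\|x\|$ and

$$
V_0(G_\rho(x,u,w))\le\lambda\rho^{-2}\|x\|^2+c_2|B_2w|^2\le\lambda^{-1}V_0(x)+c_2|B_2w|^2 .
$$

Take $V=c_3V_0$, with $c_3$ so large that $x^\top Qx+u^\top R_1u\le(1-\lambda^{-1})V(x)$. Then (4) holds whenever $R_2\succeq c_2c_3B_2^\top B_2$.

The left side of (4) is strongly convex in $u$. Since $\nabla V$ is Lipschitz, it is strongly concave in $w$ when $R_2$ is large, and for every $R_2$ when $B_2=0$. It therefore has a saddle point. ∎

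**Proof of Lemma 4.4.** Put

$$
\ell=\ln m,\qquad d=\lceil\ell^3\rceil,\qquad J=d^4,\qquad \tau=\sqrt{2\ell-8\ln\ell}.
$$

Let $g_1,\dots,g_m,h_1,\dots,h_J$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $\mathcal N$ be a $(1/d)$-net of the unit sphere with at most $(3d)^d=\exp O(\ell^3\ln\ell)$ points.

Recall that a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. Each of the following events has probability tending to one.

1. *All $|g_k|$ and $|h_l|$ are within $3\sqrt\ell$ of $\sqrt d$.* Their common mean lies in $[\sqrt d-1,\sqrt d]$. So the failure probability is at most $2(m+J)e^{-2\ell}$.

2. *Every $a\in\mathcal N$ satisfies $\max_k|\langle g_k,a\rangle|\ge\tau$.* For fixed $a$ and $k$, the probability that $|\langle g_k,a\rangle|\ge\tau$ is at least $c\,\tau^{-1}e^{-\tau^2/2}\ge c'\ell^{7/2}/m$, with absolute constants $c,c'>0$. So the failure probability is at most $(3d)^d\exp(-c'\ell^{7/2})$.

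3. *Every $a\in\mathcal N$ satisfies $J^{-1}\sum_l|\langle h_l,a\rangle|\le\kappa+1/d$.* The left side has mean $\kappa$ and is $J^{-1/2}$-Lipschitz in the $h_l$. So the failure probability is at most $(3d)^d\exp(-d^2/2)$.

Fix an outcome in all three events, and set $f_k=g_k/(\sqrt d+3\sqrt\ell)$, so that $|f_k|\le1$. Approximation by points of $\mathcal N$ shows that every unit vector $a$ satisfies

$$
\max_k|\langle f_k,a\rangle|\ge r:=\frac\tau{\sqrt d+3\sqrt\ell}-\frac1d,
\qquad
\frac1J\sum_l|\langle h_l,a\rangle|\le\kappa':=\frac{\kappa+1/d}{1-1/d}.
$$

Set $v_l=r\,h_l/(J\kappa')$. Then $\sum_l|\langle v_l,a\rangle|\le\max_k|\langle f_k,a\rangle|$ for all $a$, which is (12) written with support functions. Finally,

$$
\sum_l|v_l|\ge\frac{r(\sqrt d-3\sqrt\ell)}{\kappa'}=\frac\tau\kappa\big(1-O(1/\ell)\big)
=\sqrt{\pi(\ell-4\ln\ell)}\,\big(1-O(1/\ell)\big).
$$

The last expression is $\sqrt{\pi\ell}-O(\ln\ell/\sqrt\ell)$. ∎
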